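# Exceptional Risk Thresholds in Certified Optimal Control with Rulebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the certification of a policy under a risk-aware rulebook whose risk-evaluation functions are Lipschitz black boxes on $[0,1]^d$, $d\ge2$. While one rule is optimized, the rules above it impose hard limits on risk. We determine at which limits the certified optimality gap can converge slowly. Fix $p\ge d$ and one higher-priority rule. The limits at which Wongpiromsarn's widest-box algorithm, with center sampling, misses the rate $O(N^{-1/p})$ in $N$ iterations form a set of zero $d/(p+1)$-dimensional Hausdorff measure. Conversely, for every such null set in a fixed interval, we construct one instance on which no certified algorithm attains this rate at any limit in the set. The instance is of class $C^{d-1}$, and this cannot be improved to $C^d$. With $k$ higher-priority rules, the sharp dimension is $k-1+d/(p+1)$. For one higher-priority rule, packing dimension governs the limits that are slow at every small tolerance.

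## I. Introduction

An autonomous system is often required to keep several risks below prescribed thresholds before it pursues a less important objective. A merging vehicle, for example, should improve comfort only among maneuvers with an acceptable collision risk. Risk-aware rulebooks express such requirements through thresholds and priorities [2], [3].

Wongpiromsarn [1] gave an anytime branch-and-bound algorithm for rulebooks whose risks are available only as Lipschitz black boxes. At each rule level, it reports a certified optimality gap over the policies admitted by the earlier levels. Theorem 3 of [1] shows that this gap tends to zero, assuming that the incumbents improve in proportion to the box width. It gives no rate, and weaker convergence conditions are left as an open direction.

Without constraints, certified Lipschitz optimization is well understood. Covering methods [4], [5] achieve a gap of order $N^{-1/d}$. Bachoc, Cesari and Gerchinovitz [6] determined the cost on each instance up to a logarithm, which Zhao [7] removed, when the Lipschitz bound has slack. Black-box constraints are harder, because no fixed budget guarantees a feasible point. Existing methods relax the constraints [8] or obtain convergent incumbents under regularity conditions [9], [10]. Such conditions hold for almost every right-hand side when the constraints are sufficiently smooth [11]. They fail for only finitely many diagonal perturbations when the constraints are differentiable and semi-algebraic [12]. We know of no earlier characterization of the sets of right-hand sides on which a given rate can fail.

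This paper makes four contributions.

First, for $d\ge2$, $p\ge d$ and one higher-priority rule, we characterize these sets exactly. A set of limits in a fixed interval can defeat the rate $O(N^{-1/p})$ on some instance if and only if its $d/(p+1)$-dimensional Hausdorff measure is zero. The condition is the same for the algorithm of [1] with center sampling as for the best certificate tailored to the instance. In this sense the algorithm cannot be improved, and its analysis needs no assumption on the convergence of incumbents.

Second, we show that the sharp dimension with $k$ higher-priority rules is $k-1+d/(p+1)$.

Third, for one higher-priority rule, we give matching bounds at a fixed tolerance and a packing-dimension counterpart for limits that are slow at all small tolerances.

Fourth, we show that the hard instances can be $C^{d-1}$ but, in general, not $C^d$.

Counting boxes by volume and hiding a cone between evaluations are standard arguments [6], [7]. The relation between Hausdorff null sets and the growth of monotone functions goes back to Rogers and Taylor [13], and our smooth construction follows Whitney [14]. The main new step is a single monotone function that controls both the resolution the algorithm needs and the volume it must refine.

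## II. Preliminaries

Let $\Pi$ be a policy space and let the rules be totally ordered. Rule $j$ has a risk-evaluation function $q_j:\Pi\to\mathbb R_{\ge0}$, a threshold $\gamma_j$, and an excess risk $e_j=[q_j-\gamma_j]_+$. Every nonnegative function can occur as $q_j$, since expectation, VaR, CVaR and worst-case risk all leave a deterministic violation unchanged.

Starting from $D_0=\Pi$, Algorithm 1 of [1] computes an upper certificate $\overline\alpha_j$ for the minimum of $e_j$ over $D_{j-1}$. It then sets $D_j=\{\pi\in D_{j-1}: e_j(\pi)\le\overline\alpha_j\}$.

We use the following notions from [15].

**Definition 1.** A set is *$\mathcal H^s$-null* if, for every $\eta>0$, it has a countable cover $\{U_n\}$ with $\sum_n(\operatorname{diam}U_n)^s<\eta$. Its Hausdorff dimension $\dim_H$ is the infimum of such $s$.

**Definition 2.** The *upper box dimension* of a bounded set in $\mathbb R$ is $\limsup_{h\to0}\log n(h)/\log(1/h)$, where $n(h)$ is the least number of intervals of length $h$ covering it. The *packing dimension* $\dim_P E$ is the infimum of the $s$ for which $E$ is a countable union of sets of upper box dimension at most $s$.

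Vitali's covering lemma [16] states that a family of closed balls of bounded radii in a finite-dimensional normed space has a countable disjoint subfamily whose fivefold enlargements cover the union of the family.

For a probability measure $\lambda$ on $\mathbb R$, let $\mathcal M(y)$ be the supremum of $\lambda(I)/|I|$ over bounded open intervals $I\ni y$. Vitali's lemma gives the Hardy–Littlewood inequality $|\{\mathcal M>x\}|\le5/x$. Hence every bounded interval $J$ satisfies
$$\int_J\mathcal M^{2/3}\le |J|+\int_1^\infty 5x^{-3/2}\,dx=|J|+10. \tag{1}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $d$, and $\mathbf 1=(1,\dots,1)$.

## III. Problem Formulation

Fix $k\ge1$ and consider rule level $k+1$. Write $e=e_{k+1}$.

**Assumption 1.** The policy space is $\Pi=[0,1]^d$ with $d\ge2$, and $q_1,\dots,q_{k+1}$ are 1-Lipschitz in the Euclidean norm.

This assumption is in force throughout. Other Lipschitz constants are handled by rescaling each rule. An *instance* consists of these functions and $\gamma_{k+1}$.

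The earlier levels impose the *limits* $t_j=\gamma_j+\overline\alpha_j$. In particular, $t_j=\gamma_j$ once an incumbent satisfying rule $j$ has been found. For $t\in\mathbb R^k$, define
$$D(t)=\{\pi\in\Pi: q_j(\pi)\le t_j \text{ for all } j\le k\},\qquad v(t)=\min_{D(t)}e .$$
Let $T=\{t:D(t)\ne\emptyset\}$. For $t\notin T$, set $v(t)=\min_\Pi e+\sqrt d$, which is at least $\max_\Pi e$. Then $v$ is nonincreasing in each coordinate on all of $\mathbb R^k$.

**Definition 3.** A finite set $S\subset\Pi$ is an *$\varepsilon$-certificate* at $t\in T$ if there is a policy $\hat\pi$ such that $\hat\pi\in D(t)$ and $e(\hat\pi)\le v(t)+\varepsilon$ in every instance that agrees with the given one on $S$. The least size of such a set is $N_*(t,\varepsilon)$.

An algorithm is *certified* if its reported gaps are valid on every instance. It must evaluate at least $N_*(t,\varepsilon)$ policies before reporting a gap of at most $\varepsilon$, even if its first incumbent happens to be optimal.

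We now recall the loop of [1] at this level. A box $B$ has center $c(B)$, radius $\operatorname{rad}(B)$ equal to $\sqrt d/2$ times its longest side, and lower bound $\underline e(B)=[e(c(B))-\operatorname{rad}(B)]_+$.

**Algorithm W.** Given a box collection $\mathcal O$ and an incumbent set $\mathcal C$, set $\underline\alpha=0$ and repeat:

1. Discard each box with $q_j(c(B))-\operatorname{rad}(B)>t_j$ for some $j\le k$.
2. Set $\overline\alpha=\min_{\mathcal C}e$ and $\underline\alpha\leftarrow\max\{\underline\alpha,\min_{B\in\mathcal O}\underline e(B)\}$. Report the gap $\overline\alpha-\underline\alpha$.
3. Discard each box with $\underline e(B)>\overline\alpha$.
4. Bisect a box of largest radius across a longest side. Add to $\mathcal C$ the centers of the children that lie in $D(t)$.

The loop in [1] changes its refinement rule when $\overline\alpha=0$. The gap is then zero, so this does not affect our results.

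A starting state is *admissible* if it has two properties:

- The boxes arise from $\Pi$ by longest-side bisections, have disjoint interiors, and cover $D(t)$.
- The set $\mathcal C\subseteq D(t)$ is finite and nonempty, and contains every box center that lies in $D(t)$.

Algorithm 1 of [1] reaches each level in such a state if it starts with $\mathcal O=\{\Pi\}$ and $c(\Pi)\in\mathcal C$ and samples centers.

Let $N_W(t,\varepsilon)$ be the supremum, over admissible starts and tie-breaking rules, of the number of bisections made while the gap exceeds $\varepsilon$. A run from $\{\Pi\}$ with one feasible policy produces a certificate, so $N_*\le2N_W+2$.

**Definition 4.** For $A\in\{W,*\}$, the *slow* and *persistently slow* limits are
$$X_p^A=\Big\{t\in T:\limsup_{\varepsilon\to0}\varepsilon^pN_A(t,\varepsilon)=\infty\Big\},\qquad Y_p^A=\Big\{t\in T:\liminf_{\varepsilon\to0}\varepsilon^pN_A(t,\varepsilon)=\infty\Big\}.$$

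Thus $X_p^*\subseteq X_p^W$ and $Y_p^*\subseteq Y_p^W$. On $T\setminus X_p^W$, the gap of W after $N$ iterations is $O(N^{-1/p})$. On $X_p^*$, no certified algorithm has this rate.

**Problem 1.** Determine which sets of limits can be slow on a single instance.

**Remark 1.** Only $p\ge d$ is of interest. If $q_1=\dots=q_k\equiv0$, $q_{k+1}\equiv1$ and $\gamma_{k+1}=0$, then for $\varepsilon<1/2$ a certificate must come within $2\varepsilon$ of every policy. Every $t\in T$ is therefore slow when $p<d$.

## IV. Characterization of Slow Limits

### A. The Cost of Widest-Box Refinement

Let $\lambda(I)=\operatorname{vol}\{\pi\in\Pi:e(\pi)\in I\}$ be the distribution of the excess risk. The first lemma relates the work done at one resolution to the variation of $v$.

**Lemma 1.** *Let $t\in T$, $v_-=v(t+2\rho\mathbf 1)$ and $v_+=v(t-2\rho\mathbf 1)$. Whenever W bisects a box of radius $\rho$, the gap just reported is at most $v_+-v_-+2\rho$. The number of boxes of radius $\rho$ bisected in one run is at most*
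$$C\rho^{-d}\,\lambda([v_-,\,v_++3\rho]).$$

*Proof.* Steps 1 and 3 never discard a box containing a policy $\pi\in D(t)$ with $e(\pi)\le\overline\alpha$. Since $\overline\alpha$ never increases, all such policies remain covered. Moreover, $\mathcal C$ always contains the feasible centers of the current boxes.

Suppose a box $B$ of radius $\rho$ is selected. All boxes remaining after Step 3 then have radius at most $\rho$. We claim that
$$\overline\alpha\le v_++\rho. \tag{2}$$
This is immediate if $D(t-2\rho\mathbf 1)$ is empty. Otherwise, let $\pi$ minimize $e$ over that set. If $e(\pi)>\overline\alpha$, then (2) holds. If not, $\pi$ lies in a remaining box $B'$. The center $c(B')$ is within $\rho$ of $\pi$, so it belongs to $D(t)$ and hence to $\mathcal C$. Therefore $\overline\alpha\le e(c(B'))\le v_++\rho$.

By Step 1, every remaining box $B'$ lies in $D(t+2\rho\mathbf 1)$. Thus $e\ge v_-$ on $B'$ and $\underline e(B')\ge v_--\rho$. A box just discarded in Step 3 has lower bound greater than $\overline\alpha\ge v(t)\ge v_-$. Hence $\underline\alpha\ge v_--\rho$, and (2) gives the bound on the gap.

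Since $B$ survived Step 3, we have $e(c(B))\le\overline\alpha+\rho$. It follows from (2) that $v_-\le e\le v_++3\rho$ on $B$.

A box obtained from $\Pi$ by $n$ bisections has volume $2^{-n}$ and longest side $2^{-\lfloor n/d\rfloor}$. The radius $\rho$ therefore corresponds to $d$ values of $n$. For each of them, the boxes of the run have disjoint interiors and volume at least $(\rho/\sqrt d)^d$. Comparing volumes gives the count. ∎

We now combine the two quantities in Lemma 1. Let $\mathcal M$ be the maximal function of $\lambda$, and define
$$\Phi(t)=\int_{\min_\Pi e}^{v(t)}\big(1+\mathcal M(y)^{2/3}\big)\,dy,\qquad \operatorname{osc}(t,\rho)=\Phi(t-\rho\mathbf 1)-\Phi(t+\rho\mathbf 1).$$
The function $\Phi$ is nonincreasing in each coordinate. By (1), it takes values in $[0,K]$, where $K=2\sqrt d+10$.

**Lemma 2.** *Let $t\in T$ and $\varepsilon,h>0$. If*
$$\operatorname{osc}(t,\rho)\le\frac\varepsilon2\Big(\frac\rho h\Big)^{5/4}\quad\text{for all }\rho\ge h, \tag{3}$$
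*then $N_W(t,\varepsilon)\le C(\varepsilon^{-d}+\varepsilon h^{-d})$.*

*Proof.* The possible radii form a geometric sequence with ratio $1/2$. By Lemma 1 and $\lambda\le1$, the radii $\rho\ge\varepsilon/4$ account for at most $C\varepsilon^{-d}$ bisections.

Consider a radius $\rho<\varepsilon/4$ that is used while the gap exceeds $\varepsilon$. Put $\Delta=v_+-v_-$ and $V=\lambda([v_-,v_++3\rho])$. Lemma 1 gives $\Delta>\varepsilon/2>2\rho$. Consequently,
$$\operatorname{osc}(t,2\rho)\ge\Delta>\varepsilon/2\ge\operatorname{osc}(t,h).$$
Since $\operatorname{osc}(t,\cdot)$ is nondecreasing, $2\rho>h$.

The interval $[v_-,v_++3\rho]$ lies in an open interval of length $3\Delta$. Hence $\mathcal M\ge V/(3\Delta)$ on $[v_-,v_+]$, and
$$\operatorname{osc}(t,2\rho)\ge\Delta\Big(\frac V{3\Delta}\Big)^{2/3}.$$
Solving for $V$ and using (3) and $\Delta>\varepsilon/2$ gives
$$V\le3\operatorname{osc}(t,2\rho)^{3/2}\Delta^{-1/2}\le\frac{3\varepsilon}2\Big(\frac{2\rho}h\Big)^{15/8}.$$
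By Lemma 1, this radius accounts for at most $C\varepsilon h^{-d}(h/\rho)^{d-15/8}$ bisections. Since $d\ge2$, the sum over the radii $\rho>h/2$ is at most $C\varepsilon h^{-d}$. ∎

### B. Smooth Instances with Prescribed Plateaus

A limit is costly when a large set of policies barely exceeds it and performs much better on the current rule. We place such sets at prescribed risk values, first on an interval and then on $\Pi$. The next lemma, a variant of Whitney's construction [14], performs the transfer.

**Lemma 3.** *There are $c_0=c_0(d)\in(0,1]$, a compact set $Z\subset\Pi$, and a map $\xi:\Pi\to[0,1]$ with the following properties.*

*(i) The restriction $\xi|_Z$ is continuous and onto, and $\operatorname{vol}(Z\cap\xi^{-1}(I))\ge2^{-d}|I|$ for every interval $I\subseteq[0,1]$.*

*(ii) For every $c_0$-Lipschitz $\psi:[0,1]\to\mathbb R$, there is a $\frac12$-Lipschitz $\widetilde\psi\in C^{d-1}(\mathbb R^d)$ such that $\widetilde\psi\ge\psi\circ\xi$ on $\Pi$, with equality on $Z$.*

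*Proof.* Let $\ell_n=2^{-n-1}(n+2)/(n+1)$, and let $\Pi$ be the cube of generation 0. Divide each cube of generation $n-1$ into $2^d$ congruent closed cells. The cubes of generation $n$ are the closed cubes of side $\ell_n$ concentric with these cells. The margin between such a cube and the boundary of its cell is
$$g_n=\frac{2^{-n-2}}{n(n+1)}.$$
Let $Z$ be the set of points that lie in a cube of every generation.

Assign to each cube $Q$ of generation $n$ a closed interval $I_Q$ of length $2^{-dn}$. Take $I_\Pi=[0,1]$, and let the intervals of the children of $Q$ subdivide $I_Q$. For $\pi\in Z$, let $\xi(\pi)$ be the common point of the intervals $I_Q$ with $\pi\in Q$. For $\pi\notin Z$, let $Q$ be the last cube containing $\pi$. Choose a child $Q'$ of $Q$ whose cell contains $\pi$, and let $\xi(\pi)$ be the left endpoint of $I_{Q'}$.

The restriction $\xi|_Z$ is continuous and onto by construction. For a cube $Q$ of generation $n$,
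$$\operatorname{vol}(Z\cap Q)=\lim_{m\to\infty}2^{d(m-n)}\ell_m^d=2^{-d}|I_Q|.$$
The interior of any interval $I$ is a union of non-overlapping intervals $I_Q$, whose cubes are disjoint. This proves (i).

For each cube $Q$ of generation $n\ge1$, choose a smooth function $\chi_Q:\mathbb R^d\to[0,1]$ that equals 1 on $Q$ and is supported in the interior of its cell. We may require its derivatives of order $j\le d-1$ to be bounded by $Cg_n^{-j}$. Put $m_Q=\max_{I_Q}\psi$, write $Q^+$ for the parent of $Q$, and define
$$\widetilde\psi=m_\Pi+\sum_{n\ge1}\ \sum_{Q\text{ of generation }n}(m_Q-m_{Q^+})\chi_Q .$$
Terms of the same generation have disjoint supports, and $|m_Q-m_{Q^+}|\le c_02^{-d(n-1)}$. The $n$th inner sum therefore has $C^{d-1}$ norm at most
$$Cc_02^{-dn}g_n^{-(d-1)}\le Cc_0n^{2d}2^{-n}.$$
This is summable, so $\widetilde\psi\in C^{d-1}$. It is $\frac12$-Lipschitz if $c_0$ is small enough.

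At $\pi\in Z$, the series telescopes to $\psi(\xi(\pi))$. At $\pi\notin Z$, with $Q$ and $Q'$ as above, it equals
$$m_Q+(m_{Q'}-m_Q)\chi_{Q'}(\pi)\ge m_{Q'}\ge\psi(\xi(\pi)).$$
This proves (ii). ∎

Set $c_*=c_0/2$. Our lower bounds concern limits in $[0,c_*)$. Any bounded set of nonnegative limits can be treated by multiplying $q_1$ and its Lipschitz bound by a constant.

**Lemma 4.** *Let $(a_n,b_n)$ be a countable family with $a_n>0$, $\sum_na_n\le c_*$ and $0<b_n\le c_*$. There is an instance with $C^{d-1}$ functions for which $[0,\infty)^k\subseteq T$ and*
$$N_*(t,\varepsilon)\ge2^{-3d-1}\,a_n\,(b_n-t_1)^{-d}$$
*for all $n$, all $t\in[0,b_n)\times[0,\infty)^{k-1}$, and all $0<\varepsilon<a_n/2$.*

*Proof.* Let $A=\sum_na_n$ and $\Lambda=c_*+A\le c_0$. For $u\in[0,c_*]$, define
$$F(u)=\sum_{n:\,b_n>u}a_n,\qquad G(u)=u+A-F(u).$$
The function $G$ is right-continuous, with $G(0)=0$ and $G(c_*)=\Lambda$. Also, $G(u')-G(u)\ge u'-u$ for $u'\ge u$. For $y\in[0,1]$, set
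$$\psi_1(y)=\min\{u:G(u)\ge\Lambda y\},\qquad\psi_2(y)=A+\psi_1(y)-\Lambda y .$$
For $y\le y'$, we have $0\le\psi_1(y')-\psi_1(y)\le\Lambda(y'-y)$. Both functions are therefore $c_0$-Lipschitz. Since $\Lambda y\le G(\psi_1(y))$,
$$\psi_2(y)\ge F(\psi_1(y))\ge0. \tag{4}$$

Using Lemma 3, take $q_1=\widetilde\psi_1$, $q_{k+1}=\widetilde\psi_2$, $\gamma_{k+1}=0$, and $q_j\equiv0$ for $2\le j\le k$. These functions are nonnegative on $\Pi$. Since $\psi_1(0)=0$, the function $q_1$ vanishes somewhere on $Z$. Hence $[0,\infty)^k\subseteq T$.

Fix $n$, $t$ and $\varepsilon$ as in the statement, and put $h=b_n-t_1$. Every $\pi\in D(t)$ satisfies $\psi_1(\xi(\pi))\le q_1(\pi)\le t_1$. By (4),
$$v(t)\ge F(t_1)\ge F(b_n)+a_n .$$
If $\Lambda y\in[G(b_n)-a_n/2,\,G(b_n)]$, then $\psi_1(y)=b_n$ and $\psi_2(y)\le F(b_n)+a_n/2$. Lemma 3 thus gives a compact set $P\subseteq Z$ with
$$\operatorname{vol}P\ge2^{-d-1}a_n,\qquad q_1=b_n\ \text{ and }\ e\le v(t)-a_n/2\ \text{ on }P .$$

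For $z\in P$, replace $q_1$ by
$$q_1^z(\pi)=\min\{q_1(\pi),\ t_1+\|\pi-z\|\}.$$
This function is nonnegative and 1-Lipschitz. It equals $q_1$ wherever $\|\pi-z\|\ge2h$, because there
$$q_1(\pi)\le b_n+\tfrac12\|\pi-z\|\le t_1+\|\pi-z\|.$$
In the modified instance, $z$ is feasible and improves on every originally feasible policy by more than $\varepsilon$.

An $\varepsilon$-certificate $S$ must therefore contain a point within $2h$ of every $z\in P$. Hence $|S|(4h)^d\ge\operatorname{vol}P$, which is the claim. ∎

**Remark 2.** Allowing errors changes this bound by at most a factor of four. Suppose a randomized algorithm returns an infeasible or non-$\varepsilon$-optimal policy with probability at most $1/4$ on every instance. Suppose it stops within $N$ evaluations with probability at least $3/4$ on the instance above. For $z$ uniform on $P$, it errs on the modified instance with probability at least $1/2-N(4h)^d/\operatorname{vol}P$. Hence $N\ge\operatorname{vol}P/(4(4h)^d)$.

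### C. Hausdorff Measure of the Slow Limits

We can now solve Problem 1 for $k=1$ and obtain the sharp dimension for every $k$.

**Theorem 1.** *Let $p\ge d$ and $s=d/(p+1)$.*

*(a) For every instance, $X_p^W$ is $\mathcal H^{k-1+s}$-null.*

*(b) For every $\mathcal H^s$-null set $E\subseteq[0,c_*)$, there is an instance with $C^{d-1}$ functions such that $E\times[0,\infty)^{k-1}\subseteq X_p^*$.*

*Proof.* To prove (a), suppose first that $t\in T$ satisfies $\operatorname{osc}(t,\rho)\le M\rho^s$ for all $\rho>0$. Since $s<5/4$, condition (3) holds with $h=(\varepsilon/2M)^{1/s}$. Lemma 2 gives
$$N_W(t,\varepsilon)\le C\big(\varepsilon^{-d}+(2M)^{p+1}\varepsilon^{-p}\big),$$
so $t\notin X_p^W$. It remains to show that the limits for which no such $M$ exists form a null set.

Use the linear coordinates $t=(z,0)+u\mathbf 1$, with $z\in\mathbb R^{k-1}$ and $u\in\mathbb R$, and the maximum norm in $(z,u)$. For $k=1$, the variable $z$ is absent. Fix $R>0$ and $M\ge K$. Let $A_M$ consist of the points with $\|z\|_\infty\le R$ such that $\operatorname{osc}(t,\rho)>M\rho^s$ for some $\rho$. Any such $\rho$ is less than 1.

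Attach to each point of $A_M$ the closed ball of radius $2\rho$. Vitali's lemma gives disjoint balls, with centers $(z_n,u_n)$ and radii $2\rho_n$, whose fivefold enlargements cover $A_M$.

Fix $z'$. The balls with $\|z'-z_n\|_\infty\le\rho_n$ cut disjoint intervals $[u_n-2\rho_n,u_n+2\rho_n]$ from the line over $z'$. By monotonicity in each coordinate, $\Phi$ drops across such an interval by at least its oscillation at $(z_n,u_n)$ with radius $\rho_n$. This exceeds $M\rho_n^s$. The total drop along the line is at most $K$, so
$$M\sum_n\rho_n^s\,\mathbb 1\{\|z'-z_n\|_\infty\le\rho_n\}\le K .$$
Integrating over $\|z'\|_\infty\le R+1$ gives
$$\sum_n\rho_n^{k-1+s}\le K(R+1)^{k-1}/M.$$
Thus $\bigcap_MA_M$ is $\mathcal H^{k-1+s}$-null for every $R$, which proves (a).

To prove (b), cover $E$, for each integer $m\ge1$, by open intervals $(b-h,b)$ with $0<b\le c_*$ and $\sum h^s\le c_*4^{-m}$. Assign to each such interval the pair $(a,b)$ with $a=2^mh^s$. The sum of all the $a$ is at most $c_*$, so Lemma 4 applies.

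Let $t\in E\times[0,\infty)^{k-1}$. For each $m$, choose an interval of the $m$th cover that contains $t_1$, and set $\varepsilon_m=a/3\le2^{-m}$. Since $s(p+1)=d$,
$$\varepsilon_m^pN_*(t,\varepsilon_m)\ge c\,3^{-p}a^{p+1}h^{-d}=c\,3^{-p}\,2^{m(p+1)}\longrightarrow\infty .$$
Hence $t\in X_p^*$. ∎

**Corollary 1.** *Let $k=1$, $p\ge d$ and $E\subseteq[0,c_*)$. The following are equivalent.*

*(i) The set $E$ is $\mathcal H^{d/(p+1)}$-null.*

*(ii) Some instance has $E\subseteq X_p^W$.*

*(iii) Some instance with $C^{d-1}$ functions has $E\subseteq X_p^*$.*

*Proof.* Theorem 1(b) gives (i)⇒(iii). The inclusion $X_p^*\subseteq X_p^W$ gives (iii)⇒(ii), and Theorem 1(a) gives (ii)⇒(i). ∎

At $p=d$, the corollary says that the unconstrained rate $O(N^{-1/d})$ can be lost exactly on the $\mathcal H^{d/(d+1)}$-null sets.

### D. Fixed Tolerances and Persistent Slowness

The tolerances in the proof of Theorem 1(b) may be sparse. We next describe the costly limits at one tolerance, and then those that are costly at all small tolerances.

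**Theorem 2.** *Let $k=1$ and $\varepsilon,h>0$.*

*(a) For every instance, $N_W(t,\varepsilon)\le C(\varepsilon^{-d}+\varepsilon h^{-d})$ for all $t\in T$ outside a union of at most $C/\varepsilon$ intervals of length $h$.*

*(b) Given at most $c_*/(3\varepsilon)$ intervals $[b-h,b)\subseteq[0,c_*)$, some instance with $C^{d-1}$ functions has $N_*(t,\varepsilon)\ge c\,\varepsilon h^{-d}$ on all of them.*

*Proof.* Suppose (3) fails at $t$ for some $\rho\in[2^{n-1}h,2^nh)$, where $n\ge1$. Then
$$\operatorname{osc}(t,2^nh)>(\varepsilon/2)\,2^{5(n-1)/4}.$$
Points with this property that are pairwise more than $2^{n+1}h$ apart have disjoint intervals $[t-2^nh,t+2^nh]$. Since $\Phi$ drops by at most $K$ in total, there are at most $C\varepsilon^{-1}2^{-5n/4}$ of them.

Taking a maximal such family, we cover all points with this property by at most $C\varepsilon^{-1}2^{-n/4}$ intervals of length $h$. Summing over $n$ and applying Lemma 2 proves (a).

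Part (b) is Lemma 4 with $a=3\varepsilon$ at each right endpoint. ∎

**Theorem 3.** *Let $k=1$, $p\ge d$ and $s=d/(p+1)$.*

*(a) For every instance, $\dim_PY_p^W\le s$.*

*(b) If $E\subseteq[0,c_*)$ and $\dim_PE<s$, then some instance with $C^{d-1}$ functions has $E\subseteq Y_p^*$.*

*Proof.* Take $h=\varepsilon^{1/s}$ in Theorem 2(a). For $\varepsilon\le1$, the limits with $N_W(t,\varepsilon)>2C\varepsilon^{-p}$ are covered by at most $Ch^{-s}$ intervals of length $h$. The set where this inequality holds for all $\varepsilon\le1/n$ therefore has upper box dimension at most $s$. These sets cover $Y_p^W$, which proves (a).

For (b), choose $\dim_PE<s'<s''<s$. Write $E=\bigcup_{m\ge1}E_m$, where each $E_m$ has upper box dimension less than $s'$. Divide $[0,c_*)$ into half-open intervals of length $h_n=c_*2^{-n}$. Choose $n_m$ so large that $E_m$ meets at most $2^{ns'}$ of them for every $n\ge n_m$, and
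$$\sum_{n\ge n_m}2^{-n(s''-s')}\le c_*2^{-m}.$$
For each $m$, each $n\ge n_m$, and each such interval meeting $E_m$, include a pair $(a,b)$ with $a=2^{-ns''}$ and $b$ its right endpoint. The sum of all the $a$ is at most $c_*$, so Lemma 4 applies.

For $t\in E_m$ and all small $\varepsilon$, there is $n\ge n_m$ with $2\varepsilon<2^{-ns''}\le4\varepsilon$. Hence
$$N_*(t,\varepsilon)\ge c\,2^{n(d-s'')}\ge c\,(4\varepsilon)^{1-d/s''}.$$
Since $d/s''-1>p$, we obtain $t\in Y_p^*$. ∎

### E. Smoothness

One more derivative invalidates Theorem 1(b). The argument is the familiar genericity argument of [11].

**Proposition 1.** *Let $k=1$, and let $q_1$ be $C^d$ near $\Pi$. Then $X_d^W$ lies in a compact set of Lebesgue measure zero. In particular, it cannot contain all rationals in $[0,c_*)$, although they are $\mathcal H^s$-null for every $s>0$.*

*Proof.* The function
$$\theta(\pi)=\min_{\pi'\in\Pi}\nabla q_1(\pi)\cdot(\pi'-\pi)$$
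is continuous and nonpositive, so $V=q_1(\{\theta=0\})$ is compact. A zero of $\theta$ is a vertex of $\Pi$ or a critical point of $q_1$ on an open face. By Morse's theorem [17], the critical values of a $C^n$ function of $n$ variables have measure zero. Hence $V$ has measure zero.

Let $t\in T\setminus V$. By compactness, there is $\eta>0$ such that $\theta\le-2\eta$ wherever $|q_1-t|\le\eta$. Suppose $\rho$ is small and $|q_1(\pi)-t|\le2\rho$. Move $\pi$ the fraction $4\rho/\eta$ of the way toward a minimizing $\pi'$. By uniform continuity of $\nabla q_1$, this lowers $q_1$ by at least $4\rho$. It changes $e$ by at most $4\sqrt d\,\rho/\eta$.

Thus $v(t-2\rho)-v(t+2\rho)\le4\sqrt d\,\rho/\eta$ for small $\rho$. By Lemma 1, for small $\varepsilon$, only radii above a fixed multiple of $\varepsilon$ are used while the gap exceeds $\varepsilon$. Hence $N_W(t,\varepsilon)=O(\varepsilon^{-d})$. ∎

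## V. Examples

The first example shows that the dimension in Theorem 1(a) is attained. The others concern the choice of thresholds and of the box-selection rule.

### A. One Instance for All Rates

**Setup.** For integers $1\le j\le n$, include in Lemma 4 the pair
$$a=\frac{\kappa}{n^2\log^2(n+1)},\qquad b=\frac{c_*j}n ,$$
where $\kappa>0$ is small enough that the $a$ sum to at most $c_*$.

**Results.** For every $p\ge d$, this instance satisfies
$$\dim_HX_p^*=\dim_HX_p^W=k-1+\frac d{p+1}.$$
To see this, fix $\tau>2(p+1)/d$. Let $E_\tau$ consist of the $x\in(0,1)$ with $0<j/n-x<n^{-\tau}$ for infinitely many pairs $(j,n)$. If $t\ge0$ and $t_1\in c_*E_\tau$, then along these pairs, with $\varepsilon=a/3$,
$$\varepsilon^pN_*(t,\varepsilon)\ge c\,3^{-p}a^{p+1}n^{\tau d}\longrightarrow\infty .$$

The Jarník–Besicovitch theorem [15] states that the set defined by the two-sided condition $0<|j/n-x|<n^{-\tau}$ has dimension $2/\tau$ for $\tau>2$. That set is the union of $E_\tau$ and its reflection, so $\dim_HE_\tau=2/\tau$. The product inequality $\dim_H(A\times B)\ge\dim_HA+\dim_HB$ [15] gives $\dim_HX_p^*\ge k-1+2/\tau$. Let $\tau$ decrease to $2(p+1)/d$ and apply Theorem 1(a).

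### B. Rational and Random Thresholds

Let $k=1$.

**Rational thresholds.** Fix any function $\Psi:(0,1)\to(0,\infty)$. List the rationals of $[0,c_*)$ as $u_1,u_2,\dots$, each infinitely often. Take $a_n=c_*2^{-n}$ and $b_n>u_n$ sufficiently close to $u_n$. Lemma 4 gives one instance on which every rational threshold in $[0,c_*)$ has $N_*(t,\varepsilon)\ge\Psi(\varepsilon)$ for arbitrarily small $\varepsilon$.

An optimal initial incumbent satisfies Assumption 4 of [1] but does not affect this bound. Thus no rate can be added to Theorem 3 of [1] under its stated hypotheses.

**Random thresholds.** Let the binary digits of $t/c_*$ be independent and fair, except that every $(d+1)$st digit is zero. An interval of length $h$ then has probability at most $Ch^{d/(d+1)}$, so every $\mathcal H^{d/(d+1)}$-null set has probability zero. On each instance, W almost surely has gap $O(N^{-1/d})$ whenever $t\in T$.

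If instead every $d$th digit is zero, the possible thresholds have packing dimension at most $(d-1)/d$. By Theorem 3(b), for each $d\le p<d+1/(d-1)$, one instance makes all of them persistently slow at exponent $p$.

### C. Best-First Selection

Theorem 1(a) fails if Step 4 selects a box of least $\underline e$, as in the best-first baseline of [1]. Failures of incumbent convergence in standard branch-and-bound are known [9]. The following one occurs on a whole interval of limits.

**Setup.** Let $d=2$, $k=1$ and $0<t<1/25$, with
$$q_1(x,y)=\tfrac12|y-\tfrac13|+\tfrac x{25},\qquad e(x,y)=1-x .$$
Then $v(t)=1-25t$. Start from $\mathcal O=\{\Pi\}$ and $\mathcal C=\{(0,\frac13)\}$. The center of $\Pi$ is infeasible, so this start is admissible.

**Results.** The optimum remains covered, so a selected box has $\underline e(B)\le v(t)$. If its longest side is $l$, each child center $(x,y)$ satisfies
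$$x\ge25t-l/\sqrt2-l/4\ge25t-l.$$
Moreover, $y$ is an integer multiple of the dyadic number $l/4$, so $|y-\frac13|\ge l/12$. Hence
$$q_1(x,y)\ge t+\frac l{24}-\frac l{25}>t .$$
No feasible center is ever generated, and the gap stays at least $25t$. In contrast, Lemma 1 gives W the rate $O(N^{-1/2})$ at each of these limits, since $v$ is affine near $t$.

## VI. Conclusions and Future Work

This paper determined how large a set of risk limits can obstruct certified optimization at one rule level, for Lipschitz risks on a cube of dimension $d\ge2$. With one higher-priority rule and $p\ge d$, the obstruction to the rate $O(N^{-1/p})$ is characterized by zero $d/(p+1)$-dimensional Hausdorff measure. Widest-box refinement attains this boundary, and no certified algorithm improves it.

Three questions remain open. First, for $k\ge2$ we obtained the sharp dimension but did not characterize the individual sets that can be slow. Second, Proposition 1 restricts the slow limits of $C^d$ risks without determining their dimension. Third, our results fix the limits and measure the gap over the resulting domain. When an earlier rule is violated, its limit is produced by the run itself and may be slow, so choosing it well is a separate problem.
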